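# Learned mixtures of Gaussians can have only exploitable fixed points in games with continuous actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In games with continuous actions, a strategy can be represented by a mixture of Gaussians whose weights and means are learned in self-play. For a single Gaussian with standard deviation $\sigma$ in a convex-concave game, Kubíček, Lisý and Sandholm proved that magnet replacement reaches exploitability $O(\sigma^2)$. We show that no such guarantee holds for mixtures in general smooth games. We assume exact gradients and means constrained to a box, and we measure exploitability against Gaussian deviations. For every $\sigma\le1$, we construct an analytic zero-sum game with four-dimensional actions in which, without an entropy bonus on the weights, *every* fixed point with *any* finite number of components has exploitability at least $0.19$. In the same game, $K$ components can represent a profile with exploitability at most $500^{-K}/K!$. For an entropy bonus $\tau\in(0,1)$, we give a cubic game, depending on $K$, $\tau$ and $\sigma$, in which the iteration with a sufficiently strong magnet reaches exploitability $1-\tau$ from every initialization. Finally, without entropy, a fixed point that is good for one chosen player always exists.

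## 1 Introduction

The usual way to solve a game with continuous actions is to fix a discretization and solve the resulting finite game. Magnetic Mixture Policy Optimization (MMPO) of Kubíček et al. (2026) instead learns the discretization during training. Each strategy is a mixture of $K$ Gaussians. Its parameters are regularized toward a magnet, which is periodically replaced by the current strategy.

Their convergence theorem covers one Gaussian with fixed standard deviation $\sigma$ in a convex-concave game, where the magnets converge to a profile with exploitability $O(\sigma^2)$. Mixtures are intended for games that need randomization, and for these the evidence is empirical. Since mixtures approximate every strategy as $K\to\infty$ and $\sigma\to0$, one would expect a bound $\varepsilon(K)+O(\sigma^2)$ with $\varepsilon(K)\to0$.

A poor initialization can trap the components, as those authors observe, so such a bound cannot hold for all fixed points. The weakest useful version asks only that *some* fixed point be good. In single-agent optimization this is automatic, because the best mixture with $K$ components is itself stationary.

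In this work, we show that even this version is false in games. For each $\sigma\le1$, one analytic game makes every first-order stationary pair of finite mixtures exploitable by a constant, for all $K$ at once (Theorem 1). Without entropy on the weights, a run that converges in this game therefore converges to a bad profile. More components, a better initialization and restarts cannot change this. The result also covers particle methods, which correspond to $\sigma=0$.

With entropy on the weights and a sufficiently strong magnet, we determine the outcome of every run in a cubic game chosen for the given hyperparameters (Theorem 2). The iteration abandons even an exact equilibrium, while a fixed two-point discretization does well. Both statements about fixed points extend to learned diagonal covariances after doubling the dimension (Proposition 1).

We then identify what survives. Without entropy, for either player there is a fixed point in which that player does as well as any mixture with $\lfloor K/(d+1)\rfloor$ components, where $d$ is the dimension of its actions (Theorem 3). What fails is having both players good at the same fixed point.

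## 2 Background

We consider two-player zero-sum games whose action sets $\mathcal A_1,\mathcal A_2$ are compact boxes. The payoff $u$ of player 1 is defined on the whole space, and the Gaussians are not truncated. A strategy of player $i$ is

$$\pi_i=\sum_k w_{i,k}\,\mathcal N(\mu_{i,k},\sigma^2I),\qquad \mu_{i,k}\in\mathcal A_i .$$

The *smoothed payoff* is $U(a_1,a_2)=\mathbb E\,u(a_1+\sigma Z_1,a_2+\sigma Z_2)$, with independent standard normal vectors $Z_1,Z_2$. The payoffs of a single Gaussian with mean $a$ against the opponent are

$$Q_1(a)=\sum_k w_{2,k}U(a,\mu_{2,k}),\qquad Q_2(a)=-\sum_k w_{1,k}U(\mu_{1,k},a).$$

The exploitability of a profile is $\mathcal E_\sigma=\max_{\mathcal A_1}Q_1+\max_{\mathcal A_2}Q_2$. In the games of Theorems 1 and 2, it differs from the usual NashConv, which uses pure deviations, by at most an absolute constant times $\sigma^2$.

Given a magnet $(w^t,\mu^t)$ with positive weights, each player's regularized objective is

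$$\sum_k w_kQ_i(\mu_k)-\eta\Big(D_{\rm KL}(w,w^t)+\sum_k w_k\frac{\|\mu_k-\mu_k^t\|^2}{2\sigma^2}\Big)+\tau\mathcal H(w).$$

The bracket is the upper bound on the KL divergence of mixtures used by MMPO, and $\tau\ge0$ is the entropy coefficient of the categorical head. *Magnet replacement* takes as the next magnet any joint solution of the first-order conditions. With $h=\sigma^2/\eta$ and Euclidean projection $P$, these are

$$\mu_k^{t+1}=P_{\mathcal A_i}\big(\mu_k^t+h\nabla Q_i^{t+1}(\mu_k^{t+1})\big),\tag{1}$$

$$(\eta+\tau)\log w_k^{t+1}=\eta\log w_k^t+Q_i^{t+1}(\mu_k^{t+1})-\frac{\|\mu_k^{t+1}-\mu_k^t\|^2}{2h}+c_i^t,\tag{2}$$

where $c_i^t$ normalizes the weights. A solution exists by Brouwer's theorem.

We call a profile *stationary* if every component with positive weight satisfies

$$\mu_{i,k}=P_{\mathcal A_i}\big(\mu_{i,k}+\nabla Q_i(\mu_{i,k})\big),\qquad Q_i(\mu_{i,k})=\sum_l w_{i,l}Q_i(\mu_{i,l}).\tag{3}$$

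For $\tau=0$, the fixed points of magnet replacement are the stationary profiles with positive weights. Passing to the limit in (1) and (2) shows that any limit of the parameters is also stationary. This remains true if $\eta$ follows a bounded schedule and $\tau$ is annealed to zero. We impose no stability or second-order condition.

## 3 Fixed points of learned mixtures

### 3.1 Categorical head without entropy

Let $G(x,y)=e^{-(x-y)^2/1000}$. Let $m$ be the uniform measure on $[0,\frac12]$, with total mass $\kappa$ chosen so that $\iint G\,dm\,dm=1$. Define

$$N(x)=\int G(x,y)\,dm(y),\qquad W(x,y)=G(x,y)-N(x)N(y).$$

An action is $a=(x,s,z,\ell)\in\mathcal A=[0,1]\times[\frac12,2]\times[0,1]^2$, and the smoothed payoff is

$$\begin{aligned}U(a_1,a_2)&=s_1s_2W(x_1,x_2)+\Gamma(a_1,a_2)-\Gamma(a_2,a_1),\\ \Gamma(a_1,a_2)&=(s_1z_1-\ell_1)\big(s_2N(x_2)-1\big)-s_1z_1(1-x_1)^2.\end{aligned}\tag{4}$$

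Here $x$ is a location and $s$ is a stake. The coordinate $z$ is a side bet that the opponent's stake is too high, and it is free only at $x=1$. The coordinate $\ell$ is a side bet that the opponent's stake is too low.

**Theorem 1.** *For every $\sigma\in[0,1]$, the function (4) is the smoothed payoff of an analytic game $u_\sigma$ on $\mathcal A\times\mathcal A$, with derivatives bounded there uniformly in $\sigma$. In this game:*

1. *Every stationary profile, with any finite numbers of components, has $\mathcal E_\sigma\ge0.19$.*
2. *For every $K\geq1$, some profile with $K$ components per player has $\mathcal E_\sigma\le500^{-K}/K!$.*

All proofs are in Appendix A. The idea is as follows. An optimal strategy spreads its stake over locations according to $m$, which no finite mixture can do. Stationarity forces the components to form a quadrature rule for $m$, and the error of this rule is nonzero. Thus one player is losing slightly, and the opponent gains by raising its stake.

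At equilibrium, a raise is deterred by the side bet at $x=1$. A stationary player can use this bet only by keeping a component near $x=1$. The main lemma shows that such a component is pulled back toward the others with a force proportional to the player's loss. The constant of proportionality does not depend on $K$. The bet can balance this force only once the opponent's stake is off by a constant, which makes the opponent exploitable.

For each fixed $K$, the failure is robust.

**Corollary 1.** *For every $K$ there is $\varepsilon>0$ with the following property. If a smoothed payoff is within $\varepsilon$ of (4) in $C^1(\mathcal A\times\mathcal A)$ and $0\le\tau\le\varepsilon$, then every fixed point with $K$ components per player has $\mathcal E_\sigma\ge1/6$.*

### 3.2 Categorical head with entropy

MMPO is run with $\tau>0$, and its authors report that it is less sensitive to this coefficient than a fixed discretization. In the worst case, the comparison is reversed. Consider actions $x,y\in[0,1]$ and the payoff $u=y(x^2-\sigma^2)-\gamma x-\delta y$, whose smoothed payoff is

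$$U(x,y)=yx^2-\gamma x-\delta y.\tag{5}$$

**Theorem 2.** *Let $\sigma>0$, $0<\gamma<1$, $\gamma\le\tau$, $0<\delta\le\gamma^2/(100K)$ and $\eta\ge4\sigma^2$. Start magnet replacement in (5) from any profile with $K$ components per player and positive weights. After finitely many updates, all means of player 1 equal $0$ and all means of player 2 equal $1$. They stay there, and $\mathcal E_\sigma=1-\gamma$.*

The smoothed game has an exact equilibrium with two components: player 1 picks $x=1$ with probability $\delta$ and $x=0$ otherwise, and player 2 picks $y=\gamma$. The entropy bonus gives the rare component too much weight. The opponent's response then drives that component to $0$, and it never returns.

If the means are instead frozen at $\{0,1\}$, the entropy-regularized equilibrium has exploitability at most $2\tau\log2$. This holds because $Q_1$ and $Q_2$ are convex, so the grid contains best responses. With $\gamma=\tau<1$, learning the means therefore raises the exploitability from $O(\tau)$ to $1-\tau$.

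### 3.3 Gaussian head with learned standard deviations

Now let every component learn a diagonal covariance, with all standard deviations at least $\sigma>0$. Let it also receive its own entropy as a bonus, with coefficient $\alpha\ge0$. Given either game $u$ above, duplicate every coordinate and define

$$\tilde u\big((a_1,a_1'),(a_2,a_2')\big)=u(a_1,a_2)-C\|a_1-a_1'\|^2+C\|a_2-a_2'\|^2 .$$

**Proposition 1.** *There is an absolute constant $M$ such that the following holds whenever $2C>M+\alpha/\sigma^2$. At every fixed point of magnet replacement in $\tilde u$, all standard deviations equal $\sigma$. The weights and unprimed means form a fixed point in $u$ with the same $\mathcal E_\sigma$.*

Thus all fixed points in the duplicated game (4) have exploitability at least $0.19$ when $\tau=0$. All fixed points in the duplicated game (5) have exploitability $1-\gamma$ under the assumptions of Theorem 2.

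### 3.4 A guarantee for one player

**Theorem 3.** *Let $U$ be continuously differentiable, $\mathcal A_1\subset\mathbb R^d$, $n\ge1$ and $K\ge(d+1)n$. There is a stationary profile with $K$ components per player, all of positive weight, in which player 1's strategy has the best worst-case smoothed payoff among all mixtures with $n$ components. The same holds with the players exchanged.*

In the game (4) with $K\ge5n$, one stationary profile therefore contains a nearly optimal strategy for player 1, and another contains one for player 2. Pairing these two strategies gives exploitability at most $500^{-n}/n!$. Yet each of the two profiles has exploitability at least $0.19$.

## 4 Related Work

*Magnet regularization* was developed for finite games by Perolat et al. (2021) and Sokota et al. (2023). Kubíček et al. (2026) extended it to Gaussians and their mixtures, and theirs is the guarantee whose extension we rule out. He et al. (2026) study stationary points of entropy-regularized mixture policies for a single agent.

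*Particle methods* learn the weights and positions of atoms. In minimization, many particles can remove spurious limits (Chizat and Bach, 2018), and Domingo-Enrich et al. (2020) studied the analogous dynamics in games. The closest result is by Wang and Chizat (2022). They prove local exponential convergence of an iteration very similar to (1) and (2), on tori, when the equilibrium is unique, finitely supported and non-degenerate. The fixed points of their update satisfy (3), so Theorem 1 shows that on boxes no approximate version of their result holds for all smooth games. Methods with other fixed points, such as that of Martin and Sandholm (2024), are not covered by our theorems.

*Non-convergence results* for min-max dynamics exhibit attracting cycles (Hsieh et al., 2021), oscillating mean-field solutions (Mourrat and Pillaud-Vivien, 2026), or topological obstructions to attracting the stationary set (Soleymani et al., 2026). Theorem 1 concerns the stationary set itself, and so applies even to an algorithm that could enumerate it. We know of no earlier example in which this set stays far from equilibrium for all numbers of components.

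*Games on the square* without finitely supported equilibria go back to Glicksberg and Gross (1953). Counting zeros with totally positive kernels is classical, both in games (Karlin, 1959) and in quadrature (Karlin and Studden, 1966), and we use it in the first half of Lemma 2. The link between total positivity and the unitary integral in Fact 1 is due to Gross and Richards (1989). Theorem 3 is a short application of Danskin's theorem (Danskin, 1966).

## 5 Conclusion

We have shown that learned mixtures can represent an almost exact equilibrium while all their fixed points are exploitable by a constant. A general convergence guarantee for MMPO must therefore restrict the game, change the update, or return something other than a single limit of self-play. Theorem 3 suggests one option, which is to obtain the two strategies from separate runs.

Our results concern the idealized iteration, without sampling or neural networks. Theorem 1 is about exact stationarity. It does not exclude a run that stays near equilibrium for a long time, or forever without converging. In Theorem 2 the game depends on the hyperparameters, and the drift is slow when $\delta$ is small.

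## A Proofs

Let $\rho=1/500$, so that $G(x,y)=e^{-\rho(x-y)^2/2}$. For arguments in $[0,1]$,

$$0.999\le G\le1,\qquad 1\le\kappa\le1.001,\qquad 0.999\le N\le1.001,\qquad |W|\le0.004.\tag{6}$$

We also have $\int N\,dm=1$ and $\int W(x,y)\,dm(x)=0$.

### A.1 Quadrature with the Gaussian kernel

**Fact 1** (Harish-Chandra, 1957; Itzykson and Zuber, 1980). *Let $X=\operatorname{diag}(\xi_1,\dots,\xi_n)$ and $Y=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$ be real, and let $\Delta(\xi)=\prod_{a<b}(\xi_b-\xi_a)$. For a Haar-distributed unitary matrix $V$,*

$$\det\big[e^{\rho\xi_a\zeta_b}\big]=C_n\,\Delta(\xi)\Delta(\zeta)\,\mathbb E\,e^{\rho\operatorname{tr}(XVYV^*)},$$

*where $C_n>0$ depends only on $n$ and $\rho$.*

A *list* is a finite sequence in $[0,1]$, with repetitions allowed. A function *vanishes on* a list $\xi$ if it vanishes at each entry with the corresponding multiplicity. Write $\omega_\xi(x)=\prod_a(x-\xi_a)$. Let $\mathcal V(\zeta)$ be the span of the functions $\partial_y^rG(\cdot,y)$, where $y$ is an entry of $\zeta$ and $r$ is less than its multiplicity.

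A function $J$ on $[0,1]$ is *tame* if $J>0$ and $|J'|\le\rho J$. Positive multiples and mixtures of tame functions are tame.

**Lemma 1.** *Let $\xi,\zeta$ be lists.*

*(a) If $|\zeta|>|\xi|$, then $\mathcal V(\zeta)$ contains $\omega_\xi J$ for some tame $J$.*

*(b) Suppose that $|\zeta|=|\xi|$ and that $\omega_\zeta$ does not change sign on $[0,1]$. If $v\in\mathcal V(\zeta)$, $\theta\ne0$, and $v-\theta N$ vanishes on $\xi$, then $v-\theta N=\pm\omega_\xi J$ for some tame $J$.*

*Proof.* For lists of equal length $n$, let $I(\xi;\zeta)$ be the determinant of the matrix of divided differences $G[\xi_1,\dots,\xi_a;\zeta_1,\dots,\zeta_b]$, with $I=1$ for empty lists. For distinct nodes, it equals $\det[G(\xi_a,\zeta_b)]/(\Delta(\xi)\Delta(\zeta))$. By Fact 1 and continuity, all lists satisfy

$$I(\xi;\zeta)=C_n\,\mathbb E\exp\Big(-\frac\rho2\|X-VYV^*\|_F^2\Big)>0.$$

The derivative of the exponent in $\xi_a$ is $-\rho(\xi_a-(VYV^*)_{aa})$. It lies in $[-\rho,\rho]$, because $(VYV^*)_{aa}$ is a convex combination of the $\zeta_b$. Hence $I$ is tame as a function of each $\xi_a$.

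Since $I(\xi;\zeta)\neq0$, every smooth $\varphi$ has a unique $v\in\mathcal V(\zeta)$ such that $R\varphi:=\varphi-v$ vanishes on $\xi$. The operator $R$ is linear, annihilates $\mathcal V(\zeta)$, and fixes functions that vanish on $\xi$. We claim that

$$R\,G(\cdot,y)=\omega_\zeta(y)\,R\,G[\,\cdot\,;\zeta,y],\qquad \big(R\,G[\,\cdot\,;\zeta,y]\big)(x)=\omega_\xi(x)\frac{I(\xi,x;\zeta,y)}{I(\xi;\zeta)}.\tag{7}$$

The first identity is Newton's interpolation formula in $y$. For distinct nodes, the Schur complement formula expresses $(R\,G(\cdot,y))(x)$ as the determinant of $G$ on $(\xi,x)\times(\zeta,y)$ divided by that on $\xi\times\zeta$. This gives the second identity, which extends to repeated nodes by continuity.

For (a), apply the second identity to the first $|\xi|$ entries of $\zeta$, with $y$ the next entry. For (b), write $v-\theta N=R(v-\theta N)=-\theta\int R\,G(\cdot,y)\,dm(y)$ and use (7). ∎

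We call a point *inner* if it lies in $[0,\frac12]$, and *outer* if it lies in $O=(\frac12,1]$.

**Lemma 2.** *Let $\lambda,\lambda'$ be nonzero, finitely supported, positive measures on $[0,1]$. For real $\theta,\theta'$ and either sign, let*

$$g=\int G(\cdot,y)\,d\lambda(y)-\theta N,\qquad f=\pm\Big(\int G(\cdot,y)\,d\lambda'(y)-\theta'N\Big).$$

*Assume that:*

1. *$g=0$ at all atoms of $\lambda'$, and $g'=0$ at those in $(0,1)$.*
2. *$f=0$ at all inner atoms of $\lambda$, and $f'=0$ at the nonzero ones.*
3. *$f\le0$ at all outer atoms of $\lambda$, and $\int f\,dm\ge0$.*

*Then either $\lambda(O)=0$ and $\int f\,dm>0$, or*

$$-\int_O f'\,d\lambda>0.99\,\theta\int f\,dm.\tag{8}$$

*Proof.* Let $\zeta$ list the atoms of $\lambda'$, with those in $(0,1)$ doubled. Let $\xi$ list the inner atoms of $\lambda$, with the nonzero ones doubled. Then $\omega_\zeta$ does not change sign on $[0,1]$. The polynomial $\omega_\xi$ is nonnegative on $[0,1]$, and positive and nondecreasing on $O$.

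Since $G>0$ and $g$ has a zero, $\theta>0$. Likewise, $\theta'>0$ whenever $f$ has a zero. By the symmetry of $G$, assumptions 1 and 2 state that

$$\int v\,d\lambda=\theta\int v\,dm\quad(v\in\mathcal V(\zeta)),\qquad \int v\,d\lambda'=\theta'\int v\,dm\quad(v\in\mathcal V(\xi)).\tag{9}$$

Suppose that $|\xi|>|\zeta|$. Then $f$ has a zero, so $\theta'>0$. Lemma 1(a) gives $\omega_\zeta J\in\mathcal V(\xi)$. Its integral is zero against $\lambda'$ and nonzero against $m$, contradicting (9).

Suppose that $|\zeta|\ge|\xi|+2$. Lemma 1(a) gives $(x-\frac12)\omega_\xi J\in\mathcal V(\zeta)$. Its integral is nonnegative against $\lambda$ and negative against $m$, again contradicting (9). Two cases remain.

*Case $|\zeta|=|\xi|$.* Here $\xi$ is nonempty, so $\theta'>0$, and Lemma 1(b) gives $f=\pm\omega_\xi J$. Since $\int f\,dm\ge0$, the sign is positive and the integral is strictly positive. Then $f>0$ on $O$, so $\lambda(O)=0$ by assumption 3.

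*Case $|\zeta|=|\xi|+1$.* Lemma 1(a) gives $\omega_\xi J_0\in\mathcal V(\zeta)$ with $J_0$ tame. By (9),

$$\int_O\omega_\xi J_0\,d\lambda=\theta\int\omega_\xi J_0\,dm>0.\tag{10}$$

Thus $\lambda$ has an outer atom $x^\circ$. The analytic function $f/\omega_\xi$ is nonpositive at $x^\circ$. It is nonnegative at some inner point, since $\int f\,dm\ge0$. So it has a zero $x^*\in[0,x^\circ]$, and $f$ vanishes on the list $(\xi,x^*)$. By Lemma 1(b),

$$f(x)=\pm(x^*-x)\,\omega_\xi(x)J(x)$$

with $J$ tame. With the negative sign, $f(x^\circ)\le0$ would force $x^*=x^\circ>\frac12$, and then $\int f\,dm<0$. So the sign is positive.

By assumption 3, every outer atom $x$ now satisfies $0\le x-x^*\le1$. At such an atom,

$$-f'=\omega_\xi J+(x-x^*)(\omega_\xi'J+\omega_\xi J')\ge(1-\rho)\,\omega_\xi J.$$

The ratio $J/J_0$ varies by a factor of at most $e^{2\rho}$ on $[0,1]$. Combining this with (10),

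$$-\int_Of'\,d\lambda\ge(1-\rho)e^{-2\rho}\,\theta\int\omega_\xi J\,dm>0.99\,\theta\int f\,dm.$$

The last step uses $x^*-x\le1$ and $(1-\rho)e^{-2\rho}>0.99$. ∎

### A.2 Stationary profiles of the game (4)

Fix a profile, and let $\mathbb E_i$ denote the weighted average over the means $(x,s,z,\ell)$ of player $i$. Define

$$\lambda_i=\mathbb E_i[s\,\delta_x],\qquad \beta_i=\int N\,d\lambda_i-1,\qquad p_i=\mathbb E_i[sz-\ell],\qquad T_i=\mathbb E_i[sz(1-x)^2]\ge0.$$

Let $\epsilon_1=1$ and $\epsilon_2=-1$, and let $j$ be the opponent of $i$. Expanding (4) gives

$$Q_i(x,s,z,\ell)=s\Big(f_i(x)+z\big(\beta_j-(1-x)^2\big)\Big)-\ell\beta_j+p_j+T_j,\tag{11}$$

where, with $\theta_j=1+\beta_j+\epsilon_ip_j$,

$$f_i=\epsilon_i\int W(\cdot,y)\,d\lambda_j(y)-p_jN=\epsilon_i\Big(\int G(\cdot,y)\,d\lambda_j(y)-\theta_jN\Big).\tag{12}$$

In particular, $\int f_i\,dm=-p_j$.

**Proposition 2.** *Every stationary profile has $\max(|\beta_1|,|\beta_2|)\ge1/5$.*

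*Proof.* Suppose that $|\beta_1|,|\beta_2|<1/5$, and discard the components of zero weight.

*Step 1: conditions on each component.* Consider a component of player $i$, and let $B=\max(0,\beta_j-(1-x)^2)$. Stationarity in $z$ gives $z(\beta_j-(1-x)^2)=B$, and

$$z>0\ \Longrightarrow\ (1-x)^2\le\beta_j\ \Longrightarrow\ x\in O.\tag{13}$$

Stationarity in $\ell$ gives $-\ell\beta_j=\max(0,-\beta_j)$. Since all components of player $i$ have the same payoff, $s(f_i(x)+B)$ has a common value $c$.

The derivative of $Q_i$ in $s$ is $f_i(x)+B=c/s$. If $c>0$, all stakes equal $2$ and $\beta_i\ge0.998$. If $c<0$, all stakes equal $\frac12$ and $\beta_i\le-0.49$. So $c=0$. Together with stationarity in $x$, this gives

$$f_i(x)=-B,\qquad -f_i'(x)=2z(1-x)\ \text{ if }0<x<1,\qquad -f_i'(x)\le0\ \text{ if }x=1.\tag{14}$$

*Step 2: the two side bets have opposite signs.* Let $D_i=(1+\beta_j)p_i-\mathbb E_i[sB]$. By (14), $\int f_i\,d\lambda_i=-\mathbb E_i[sB]$. Summing over both players and using (12), the terms with $W$ cancel, and we get $D_1+D_2=0$.

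If $\beta_j\le0$, then $B=0$ and $D_i=(1+\beta_j)p_i$. If $\beta_j>0$, then $\ell=0$ and $sB\le\beta_jsz$, so

$$0\le p_i=\mathbb E_i[sz]\le D_i\le(1+\beta_j)p_i.\tag{15}$$

In both cases $D_i$ has the sign of $p_i$. We can therefore choose $i$ so that $p_i\ge0\ge p_j$.

Every component of player $j$ then has $B=0$ and $z(1-x)=0$. If $\beta_i\le0$, this follows from (13). If $\beta_i>0$, then (15) for player $j$ forces $z=0$. Hence

$$D_i=-D_j=(1+\beta_i)|p_j|.\tag{16}$$

*Step 3: the contradiction.* Apply Lemma 2 with $\lambda=\lambda_i$, $\lambda'=\lambda_j$, $f=f_i$, $g=\epsilon_jf_j$ and $\theta=\theta_i$. Assumption 1 follows from Step 2 and (14). Assumptions 2 and 3 follow from (13), (14) and $\int f_i\,dm=|p_j|$.

In the first alternative of the lemma, $|p_j|>0$ and player $i$ has no outer component. But (16) gives $p_i>0$, so some component of player $i$ has $z>0$. This contradicts (13).

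Consider the second alternative. Evaluating $g=0$ at an atom of $\lambda_j$ and using (6),

$$\theta_i\ge\frac{0.999}{1.001}\lambda_i([0,1])\ge0.99(1+\beta_i).$$

So (8) and (14) give

$$0.98(1+\beta_i)|p_j|<\mathbb E_i[2sz(1-x)].\tag{17}$$

If $\beta_j\le0$, the right side is zero by (13), which is impossible. If $\beta_j>0$, then (13), (15) and (16) bound it by

$$2\sqrt{\beta_j}\,p_i\le2\sqrt{\beta_j}\,(1+\beta_i)|p_j|\le0.9(1+\beta_i)|p_j|.$$

This contradicts (17). ∎

**Proof of Theorem 1.** *The payoff $u_\sigma$.* Let $G_v(x,y)=\sqrt{500/v}\,e^{-(x-y)^2/(2v)}$, so that $G=G_{500}$. Smoothing one argument turns $G_v$ into $G_{v+\sigma^2}$. Define $u_\sigma$ from (4) by three replacements:

- $G(x_1,x_2)$ becomes $G_{500-2\sigma^2}(x_1,x_2)$.
- $N$ becomes $\int G_{500-\sigma^2}(\cdot,y)\,dm(y)$.
- $(1-x)^2$ becomes $(1-x)^2-\sigma^2$.

The payoff is affine in each of the other six coordinates, and all coordinates are perturbed independently. So its smoothed payoff is $U$. It is analytic, and its derivatives on $\mathcal A\times\mathcal A$ are bounded uniformly in $\sigma\le1$.

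Smoothing a deviation matters only through its coordinate $x$, in which the second derivative is bounded. Taylor's theorem therefore gives the comparison with NashConv stated in Section 2.

*Part 1.* By Proposition 2, $|\beta_j|\ge1/5$ for some $j$. Let the opponent $i$ deviate to $x=1$ and $s=1/N(1)$, with $(z,\ell)=(1,0)$ if $\beta_j>0$ and $(z,\ell)=(0,1)$ otherwise. The terms with $p_j$ in (11) cancel. Since $\lambda_j$ has mass at most $2$, (6) gives

$$\max Q_i\ge0.999\,|\beta_j|-1.002\cdot2\cdot0.004>0.19.$$

The average of $Q_j(x,\kappa,0,0)$ over $x\sim m/\kappa$ is $\int f_j\,dm+p_i+T_i=T_i\ge0$. Hence $\max Q_j\ge0$ and $\mathcal E_\sigma\ge0.19$.

*Part 2.* Let $\lambda$ be the $K$-point Gauss–Legendre rule for $m$. It is positive, has mass $\kappa$, and is exact on polynomials of degree below $2K$. Both players use locations distributed as $\lambda/\kappa$, with $s=\kappa$ and $z=\ell=0$.

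From $G(x,y)=\mathbb E\cos(\sqrt\rho\,(x-y)Z)$, we get $|\partial_x^{2K}G|\le\rho^K(2K-1)!!$. Taylor expansion at $\frac14$ then gives

$$\Big|\int G(x,y)\,d(\lambda-m)(x)\Big|\le e:=\frac{2\kappa}{16000^KK!}\qquad\text{for all }y.$$

So $|\beta_j|\le\kappa e$, $|f_i|\le2.01e$ and $p_j=T_j=0$. By (11), $Q_i\le6.1e$ for both players. Therefore $\mathcal E_\sigma\le25\cdot16000^{-K}/K!\le500^{-K}/K!$. ∎

**Proof of Corollary 1.** A fixed point satisfies the first condition in (3). By (2), it also satisfies

$$w_k\Big(Q_i(\mu_k)-\sum_lw_lQ_i(\mu_l)\Big)=\tau\,w_k\big(\log w_k+\mathcal H(w)\big).$$

The right side is at most $\tau(1+\log K)$ in absolute value. If the claim failed, there would be fixed points with $\mathcal E_\sigma<1/6$ along a sequence $\varepsilon\to0$. Their weights and means lie in a compact set. Any limit point is stationary for (4) and has $\mathcal E_\sigma\le1/6$, contradicting Theorem 1. ∎

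### A.3 Remaining results

**Proof of Theorem 2.** Let $\bar y$ be the weighted average of player 2's means, and let $S=\sum_kw_kx_k^2$ for player 1. Up to constants, $Q_1(x)=\bar yx^2-\gamma x$ and $Q_2(y)=(\delta-S)y$.

Since $h\le\frac14$, the function $Q_1^{t+1}(x)-(x-x_k^t)^2/(2h)$ is strictly concave. By (1), $x_k^{t+1}$ is its maximizer on $[0,1]$. Let $E_k$ be its maximum. The maximizer is nondecreasing in $x_k^t$, so the order of the means is preserved. Label them so that $x_1^t$ is always the largest.

We first show that this component keeps a substantial weight. The point $x'=\min(1,\,x_k^{t+1}+x_1^t-x_k^t)$ satisfies $x'\ge x_k^{t+1}$ and $|x'-x_1^t|\le|x_k^{t+1}-x_k^t|$. Since $Q_1'\ge-\gamma$ on $[0,1]$, using $x'$ as a candidate gives $E_1\ge E_k-\gamma$. By (2), the quantity $r^t=\log(w_k^t/w_1^t)$ satisfies

$$(\eta+\tau)r^{t+1}\le\eta r^t+\gamma.$$

Hence $\limsup r^t\le\gamma/\tau\le1$, and $w_1^t\ge1/(3K)$ for all large $t$.

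Suppose that $x_1^t\ge\gamma/4$ for all $t$. Then eventually $S\ge\gamma^2/(48K)\ge2\delta$. By (1), every mean of player 2 falls by at least $h\delta$ per update until it reaches $0$, where it stays. After that, $x_1^t$ falls by $h\gamma$ per update until it reaches $0$, a contradiction.

So at some time all means of player 1 lie in $[0,\gamma/4]$. On this interval $Q_1'\le-\gamma/2$, whatever player 2 does. Concavity gives $x_k^{t+1}\le x_k^t$, and then (1) gives $x_k^{t+1}\le\max(0,x_k^t-h\gamma/2)$. All these means reach $0$ and stay there.

From then on $S=0$, and the means of player 2 rise by $h\delta$ per update until they reach $1$. At the final profile, $\max Q_1=1-\gamma-\delta$ and $\max Q_2=\delta$. ∎

**Proof of Proposition 1.** Consider $|\mathbb E\,\partial^2u|$, where $\partial$ is a derivative in one coordinate and all coordinates are independent Gaussians with means in the boxes. This quantity is bounded by an absolute constant $M$, whatever the variances. Indeed, in both games $\partial^2u$ is a sum of bounded functions of the locations, multiplied by products of distinct other coordinates.

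At a fixed point, the KL terms and their gradients vanish. By Gaussian integration by parts, the derivative of a component's objective in one of its standard deviations $\varsigma\ge\sigma$ is at most

$$\varsigma(M-2C)+\alpha/\varsigma<0.$$

So all standard deviations equal $\sigma$. The gradient in the primed mean is $2C(\mu-\mu')$, and $\mu$ is feasible, so stationarity forces $\mu'=\mu$. The gradient in $\mu$ is then $\nabla Q_i(\mu)$. The penalty and the Gaussian entropy are the same for all components, so they do not affect the weights. This gives a fixed point in $u$.

Finally, the smoothed payoff of $\tilde u$ is $U(a_1,a_2)-C\|a_1-a_1'\|^2+C\|a_2-a_2'\|^2$. Best responses have $a'=a$, so $\mathcal E_\sigma$ is unchanged. ∎

**Proof of Theorem 3.** Let $\Theta$ be the set of parameters $\vartheta=(w,\mu)$ of player 1's mixtures with $n$ components. It is compact and convex, of dimension at most $n(d+1)-1$. Put $F(\vartheta,b)=\sum_kw_kU(\mu_k,b)$. Let $\vartheta^*$ maximize $\min_{b\in\mathcal A_2}F(\vartheta,b)$, and let $\mathcal B$ be the compact set of minimizers $b$ at $\vartheta^*$.

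By Danskin's theorem, the directional derivative of this minimum is the minimum of the directional derivatives over $\mathcal B$. Thus

$$\min_{b\in\mathcal B}\langle\nabla_\vartheta F(\vartheta^*,b),\vartheta-\vartheta^*\rangle\le0\qquad\text{for all }\vartheta\in\Theta.$$

Take the gradients within the affine hull of $\Theta$. By the minimax theorem, some $g$ in their convex hull satisfies $\langle g,\vartheta-\vartheta^*\rangle\le0$ for all $\vartheta\in\Theta$. By Carathéodory's theorem, $g$ is a convex combination of the gradients at no more than $n(d+1)$ points of $\mathcal B$.

Use these points and coefficients as the means and weights of player 2. The inequality for $g$ implies (3) for player 1. Every component of player 2 is a best response, which implies (3) for player 2. Removing components of zero weight and splitting others into identical copies gives exactly $K$ components of positive weight for each player. ∎
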